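# How Far Multi-Link Double Auctions Can Be from Pure Stackelberg Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supplier-led double auction proposed by Naveen and Sundaresan for mobile data offloading and network slicing, in their setting of $L$ parallel links without capacity limits. They left open whether a pure Stackelberg equilibrium exists when there are several links and the users' pay-offs are concave. We show that it need not, and we determine within a factor of five how badly existence can fail.

For every $L\ge2$ and $1\le\alpha<L$, we construct a one-user market in which, at every bid profile, some link-supplier can obtain more than $\alpha$ times its current pay-off. Conversely, if the link costs are convex and superlinear, then some profile limits every supplier to $5L$ times its pay-off, whatever the number of users. For linear costs and marginal pay-offs that tend to zero, the best factor is exactly $L$.

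We also identify the pay-offs that guarantee an exact equilibrium. With superlinear costs, one exists whenever $xU'(x)$ is concave for each user. If $xU'(x)$ tends to infinity and is not concave, then some market with two quadratic-cost links, and identical users with pay-off $U$, has none.

**Index Terms.** Network utility maximization, double auction, Stackelberg equilibrium, approximate equilibrium, supply functions.

## I. Introduction

In mobile data offloading, cellular operators buy rate from the owners of WiFi or femtocell access points. In network slicing, tenants buy bandwidth from the owners of a physical network. Both markets have buyers (*users*), sellers (*link-suppliers*) and a neutral *network-manager* who sets the rules.

Iosifidis et al. [2] designed a double auction for such markets that is efficient when the agents take prices as given. Naveen and Sundaresan [1] showed that all trade stops if the agents anticipate prices and bid simultaneously. Their remedy is to let the suppliers bid first, and they evaluate it at a Stackelberg equilibrium.

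This evaluation requires that an equilibrium exist. For one link, existence is proved in [1, Theorem 3] under growth conditions on the pay-offs and the cost. For several links it is proved only for linear user pay-offs, where the suppliers do not affect one another. The general case is posed as an open problem in the last section of the supplementary material of [1]. We resolve that problem, and then ask how much of the guarantee survives if suppliers tolerate a multiplicative loss.

### A. Related Work

The mechanisms of [1], [2] descend from Kelly's decomposition [3]. Existence proofs for auctions of this kind usually show that each agent's pay-off is concave in its own bid, as in Johari et al. [4].

Once the users' responses are substituted, the suppliers of [1] compete in supply functions [5] that are linear and pass through the origin. Li et al. [6] study such bids against a fixed demand. Xiao et al. [7] prove existence, again through concavity, for scalar supply bids in power networks. In our setting demand responds to price and comes from arbitrary concave pay-offs, so a supplier's problem need not be concave.

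The closest earlier results concern classical oligopoly. Roberts and Sonnenschein [8] and Novshek [9] gave examples without a pure equilibrium. These concern exact equilibria of other games. Murphy et al. [10] showed that, under quantity (Cournot) competition, concave industry revenue makes each firm's revenue concave. Our Theorem 4 is the counterpart of their observation for the bids of [1].

Approximation factors that are nearly linear in the number of players are known for weighted congestion games [11]. We are not aware of such a bound for supply-function or Cournot competition with unrestricted decreasing demand. Our upper bound borrows from proportional cake cutting [12] the idea of serving one of $k$ waiting players with at most a $1/k$ share.

### B. Our Contributions

All results concern pure bids, parallel links of unlimited capacity, concave pay-offs and convex costs.

1. For $L\ge2$ and $1\le\alpha<L$, we give a one-user market with no $\alpha$-approximate equilibrium (Theorem 1). The pay-off and the costs can be chosen to meet all the conditions of [1, Theorem 3]. This answers the open question in the negative.

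2. We prove that a $5L$-approximate equilibrium exists for any number of users when the costs are superlinear (Theorem 2). For linear costs and marginal pay-offs that tend to zero, we obtain the exact factor $L$ (Theorem 3).

3. Among pay-offs with $xU'(x)\to\infty$, we show that concavity of $xU'(x)$ is exactly the condition that guarantees an equilibrium in all markets with superlinear costs (Theorems 4 and 5). Two links with quadratic costs suffice for the negative direction.

### C. Paper Outline

Section II describes the model. Sections III and IV give the lower and upper bounds. Section V treats exact equilibria, and Section VI concludes. The proofs are in the appendices.

## II. System Model

There are $M$ users and $L$ parallel links. As in the multi-link Stackelberg analysis of [1], the capacities are infinite.

User $m$ has a pay-off $U_m:[0,\infty)\to\mathbb R$ that is concave, strictly increasing and continuously differentiable, with $U_m'(0)<\infty$. Link $\ell$ has a cost $V_\ell$ that is convex, strictly increasing and continuously differentiable, normalized so that $V_\ell(0)=0$. We call $V_\ell$ *superlinear* if $V_\ell(x)/x\to\infty$. The existence theorem in [1] assumes a strictly convex superlinear cost and $xU_m'(x)\to\infty$.

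For nonnegative vectors, $|y|$ is the sum of the entries and $y\wedge z$ is the entrywise minimum. Vector inequalities are entrywise.

> **SUPPLIER-LED MECHANISM (PAM-S of [1])**
>
> 1. The links simultaneously announce bids $\beta_{m\ell}\ge0$, one for each user.
> 2. Having seen these bids, each user chooses payments $p_{m\ell}\ge0$.
> 3. Link $\ell$ serves user $m$ at rate $x_{m\ell}=\sqrt{p_{m\ell}\beta_{m\ell}}$ and receives $p_{m\ell}$.

Define the *price* and *revenue* functions
$$P_m(r)=U_m'(r)/2,\qquad R_m(r)=rP_m(r).$$
Each $P_m$ is positive, continuous and nonincreasing.

On the links with positive bids, user $m$ maximizes the strictly concave function $U_m(\sum_\ell x_{m\ell})-\sum_\ell x_{m\ell}^2/\beta_{m\ell}$. Its response is therefore unique. Its total rate $r_m$ and its price $\mu_m$ satisfy
$$\mu_m=P_m(r_m),\qquad x_{m\ell}=\beta_{m\ell}\mu_m,\qquad r_m=\sum_\ell x_{m\ell}. \tag{1}$$
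With $x_\ell=(x_{m\ell})_m$, the pay-off of link $\ell$ is
$$S_\ell=\mu\cdot x_\ell-V_\ell(|x_\ell|).$$

**Definition 1.** Let $\alpha\ge1$. A bid matrix is an *$\alpha$-approximate Stackelberg equilibrium*, or *$\alpha$-equilibrium*, if for every link $\ell$ and every $\beta_\ell'\ge0$,
$$S_\ell(\beta'_\ell,\beta_{-\ell})\le\alpha\,S_\ell(\beta_\ell,\beta_{-\ell}).$$

The users always respond exactly, and $\alpha=1$ gives the Stackelberg equilibrium of [1]. A zero bid earns zero, so every link has a nonnegative pay-off at an $\alpha$-equilibrium.

We use three elementary facts.

**(F1)** Every nonnegative rate matrix arises from exactly one bid matrix, namely $\beta_{m\ell}=x_{m\ell}/P_m(r_m)$.

**(F2)** Suppose a link's rivals bid a total of $b_m$ to user $m$. The link can then bring about any total rate $r'_m$ for which its own rate
$$y_m=r'_m-b_mP_m(r'_m)$$
is nonnegative, and these are all its options. Equivalently, it can choose any $y_m\ge0$ and receive the price $\pi_m(y_m;b_m)$ that uniquely solves $\pi=P_m(y_m+b_m\pi)$. This price is jointly continuous in $(y_m,b_m)$ and nonincreasing in $y_m$.

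**(F3)** Each cost satisfies $V(\tau t)\le\tau V(t)$ for $\tau\in[0,1]$, and $V(t+t')\ge V(t)+V(t')$.

## III. Lower Bound on the Approximation Factor

**Theorem 1.** *Let $L\ge2$ and $1\le\alpha<L$. There are a pay-off $U$, with $U'(x)\to0$ and $xU'(x)\to\infty$, and a number $n_0>1$ such that the following holds for every $n\in[1,n_0]$. The market with the single user $U$ and the costs*
$$V_1(x)=x^n/4,\qquad V_2(x)=\dots=V_L(x)=x^n$$
*has no $\alpha$-equilibrium.*

*Proof:* See Appendix A.

For $n>1$ these costs are strictly convex and superlinear, with $V_\ell'(0)=0$. Hence each link alone would have an equilibrium by [1, Theorem 3].

The construction has three price ranges.

- At high prices, total revenue is almost independent of the price. The link with the smallest share can lower the price and capture nearly all the revenue.
- At intermediate prices, link 1 prefers to sell a large rate at a price that its rivals cannot afford.
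- At low prices, the rivals must withdraw almost completely. Link 1 then prefers the highest price.

*Remark:* The example uses nearly linear costs and a very large $U'(0)$. Section V gives a much milder example for exact equilibria.

### Discussion on Practical Implementation

For one link, [1] suggests that the supplier locate its bid by a search procedure. With several links, one might try to force convergence by letting a supplier revise its bid only when the new pay-off exceeds $\alpha$ times the old one. By Theorem 1, no threshold $\alpha<L$ guarantees a profile at which no such revision is available.

## IV. Upper Bounds on the Approximation Factor

### A. General Link-Cost Functions

An equal split of the market does not give a factor of order $L$. A link's share may earn it little or nothing at the prevailing prices, while a unilateral change of prices would earn it a great deal. Its convex cost also couples its sales to different users.

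We first treat deviations during which the rivals' *rates* stay fixed.

**Lemma 1.** *Suppose all costs are superlinear. There is a rate matrix $x$, with totals $r$ and prices $\mu$, such that each link $j$ satisfies the following, where $Q_{mj}=r_m-x_{mj}$.*

*(i) For every $y\ge0$,*
$$\sum_mP_m(Q_{mj}+y_m)y_m-V_j(|y|)\le4L\,S_j.$$

*(ii) If $x_{mj}>0$, then $\mu_m\ge V_j(|x_j|)/|x_j|$.*

*Proof:* See Appendix B.

Part (i) says that the multi-market Cournot game with these prices and costs has a $4L$-approximate equilibrium. The proof serves the links one at a time. In each round the waiting links maximize their joint profit, and the resulting total rates become ceilings for all later rounds. The ceilings protect the prices of the links already served. An exchange argument shows that they cost the waiting links only a factor of two over all rounds together.

In the auction it is the rivals' *bids* that stay fixed. A link that lowers a price therefore also takes rate from its rivals. A small reallocation, which leaves the prices unchanged, compensates each link for this option.

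**Theorem 2.** *Every market with $L$ links and superlinear costs has a $5L$-equilibrium.*

*Proof:* See Appendix C.

Let $\alpha^*(L)$ be the infimum of the factors attainable in all $L$-link markets with superlinear costs. Theorems 1 and 2 give
$$L\le\alpha^*(L)\le5L.$$

### B. Linear Link-Cost Functions

**Theorem 3.** *Suppose $V_\ell(x)=c_\ell x$ with $c_\ell>0$ for every link, and $U'_m(x)\to0$ for every user. Then an $L$-equilibrium exists. For $L\ge2$, no smaller factor holds for all such markets.*

*Proof:* See Appendix D.

## V. Exact Stackelberg Equilibria

### A. Concave Revenue Functions

**Theorem 4.** *If all costs are superlinear and $xU_m'(x)$ is concave for every $m$, then a Stackelberg equilibrium exists.*

*Proof:* See Appendix E.

*Remark:* Appendix E also shows that this theorem allows $U'_m(0)=\infty$. It thus covers $x^q/q$ and $\log(1+x^q)$ for $0<q\le1$, which include both families in the numerical study of [1].

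### B. Non-Concave Revenue Functions

Without concavity, a sole supplier may want to charge identical users different prices. A small competitor then approaches the users who pay more. The first supplier responds by changing which users pay more, and the competitor follows. The next lemma makes this precise.

**Lemma 2.** *Consider $M$ identical users with price function $P$ and revenue function $R$. For $a>0$, let*
$$\Pi(x)=\sum_mR(x_m)-a|x|^2,\qquad x\in\mathbb R_+^M.$$
*Suppose that no maximizer of $\Pi$ has $P(x_1)=\dots=P(x_M)$. Then, for all sufficiently large $A$, the market with the two costs $V_1(t)=at^2$ and $V_2(t)=At^2$ has no Stackelberg equilibrium.*

*Proof:* See Appendix F.

**Theorem 5.** *Suppose $xU'(x)$ tends to infinity and is not concave. Then some market with two quadratic-cost links, and finitely many users who all have pay-off $U$, has no Stackelberg equilibrium.*

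*Proof:* See Appendix G.

### C. An Example with Quadratic Link-Costs

Take two users with $U(x)=x+1-e^{-x}$, and let $a=1/40$. Here $P$ is strictly decreasing, so equal prices mean equal rates. For equal rates,
$$\Pi(r,r)=\frac52+re^{-r}-\frac{(r-5)^2}{10}\le\frac52+3e^{-3}<2.65.$$
For $r\le3$ this follows from $re^{-r}\le1/e<0.4$, and for $r\ge3$ it follows because $re^{-r}$ decreases. On the other hand,
$$\Pi(1,9)>\frac52+\frac1{2e}>2.68.$$
By Lemma 2, the costs $x^2/40$ and $Ax^2$ admit no equilibrium when $A$ is large.

No quadratic example has fewer links or fewer users. A single link maximizes a continuous function that tends to $-\infty$ with its total rate. With a single user and costs $a_\ell x^2$, we have $S_\ell=\mu^2\beta_\ell(1-a_\ell\beta_\ell)$. A maximizer of $\mu^2\prod_\ell\beta_\ell(1-a_\ell\beta_\ell)$ over $\prod_\ell[0,1/a_\ell]$ is then an equilibrium. This is the product potential familiar from Cournot games [13].

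## VI. Conclusion

The single-link existence theorem for the supplier-led auction does not extend to competing links, even with quadratic costs. Under that theorem's growth conditions, it extends to all markets built from a family of pay-offs exactly when every pay-off in the family has a concave revenue function. For arbitrary concave pay-offs and superlinear costs, the best approximation factor grows linearly with the number of links and is bounded independently of the number of users.

We have not closed the gap between $L$ and $5L$ for superlinear costs. The best factor for quadratic costs and the effect of finite capacities also remain open.

## Appendix A: Proof of Theorem 1

Choose $\delta\in(0,1/4]$ with $L(1-3\delta)>\alpha$, and then $\theta\in(0,1)$ with $\delta^\theta\ge1-\delta$. Put
$$K=16L+2,\qquad H=(8KL)^{1/\theta},\qquad D(\mu)=\mu^{\theta-1}.$$
Let $U(x)=2\int_0^xP(r)\,dr$, where
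$$P(r)=\begin{cases}H,&0\le r\le D(H),\\ r^{-1/(1-\theta)},&D(H)\le r\le D(1/2),\\ 1/2,&D(1/2)\le r\le K,\\ \tfrac12\sqrt{K/r},&r\ge K.\end{cases}$$
The function $P$ is positive, continuous and nonincreasing, with $P(r)\to0$ and $rP(r)\to\infty$. Also, $P(D(\mu))=\mu$ for $\mu\in[1/2,H]$.

Choose $n_0\in(1,2]$ so close to 1 that
$$K^{n_0-1}\le\frac32,\qquad L\,2^{1-1/(n_0-1)}\le\frac{D(H)}{2H}. \tag{2}$$

Fix $n\in[1,n_0]$, and suppose an $\alpha$-equilibrium has total rate $r$ and price $\mu$. If $\mu>1/2$, then $r\le D(\mu)$, and so
$$\mu r\le\mu^\theta,\qquad \sum_\ell\beta_\ell=r/\mu\le\mu^{\theta-2}. \tag{3}$$
All deviations below use (F2). Note that a rate $y\le1$ costs any link at most $y$.

*Case 1 ($\mu\ge\delta^{-2}$).* Some link supplies at most $r/L$, and so earns at most $\mu^\theta/L$. Let it move the total rate to $D(\delta\mu)\le1$, where the price is $\delta\mu$. By (3), its own rate is
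$$y\ge D(\delta\mu)-\delta D(\mu)>0.$$
Since $\delta\mu\ge1/\delta$, its new pay-off is at least
$$(\delta\mu-1)y\ge(1-\delta)(\delta^\theta-\delta^2)\mu^\theta\ge(1-3\delta)\mu^\theta>\alpha\mu^\theta/L.$$

*Case 2 ($1/2<\mu<\delta^{-2}$).* By (3), link 1 earns at most $\delta^{-2\theta}\le(1-\delta)^{-2}<2$, and the bids sum to at most 4. Let link 1 move the total rate to $K$. The price becomes $1/2$, and its own rate $y$ lies in $[K-2,K]$. By (2), its cost is at most $3y/8$. It therefore earns at least $(K-2)/8=2L>2\alpha$.

*Case 3 ($\mu\le1/2$).* Each link $\ell\ge2$ has a nonnegative pay-off. If $n=1$, this forces $\beta_\ell=0$. If $n>1$, it forces $x_\ell\le\mu^{1/(n-1)}$, and hence $\beta_\ell\le2^{1-1/(n_0-1)}$. In both cases, (2) shows that these links together bid at most $D(H)/(2H)$.

Link 1 earns at most $2K$. This is clear if $x_1<4K$. If $x_1\ge4K$, then $\mu\le1/4$ and its pay-off is nonpositive.

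Let link 1 move the total rate to $D(H)\le1$. The price becomes $H$, and its own rate is at least $D(H)/2$. It earns at least
$$(H-1)D(H)/2\ge H^\theta/4=2KL>2K\alpha.$$

Each case contradicts Definition 1. ∎

## Appendix B: Proof of Lemma 1

**Step 1: Construction.** The rounds are numbered $k=L,L-1,\dots,1$. Round $k$ starts with a set $N^k$ of $k$ waiting links, a vector $g^k$ of rates already granted, and a ceiling vector $\bar r^{k+1}\ge g^k$. Initially all links wait, $g^L=0$ and $\bar r^{L+1}=\infty$.

In round $k$, choose vectors $q_\ell\ge0$, $\ell\in N^k$, to solve
$$\begin{aligned}\text{Maximize: }&\ \sum_mP_m(g^k_m+w_m)w_m-\sum_{\ell\in N^k}V_\ell(|q_\ell|)\\ \text{Subject to: }&\ w=\sum_{\ell\in N^k}q_\ell,\qquad g^k+w\le\bar r^{k+1}.\end{aligned}\tag{4}$$
The prices are bounded and the costs are superlinear, so the maximum is attained. Let $\Gamma^k\ge0$ be its value and $w^k$ the total at a maximizer. Set
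$$\bar r^k=g^k+w^k,\qquad \mu^k_m=P_m(\bar r^k_m).$$

The objective depends only on $w$ and the numbers $|q_\ell|$. We may therefore take $q_\ell=\sigma_\ell w^k$, where $\sigma_\ell\ge0$ and $\sum_\ell\sigma_\ell=1$. Define
$$f_\ell(\sigma)=\sigma\,\mu^k\cdot w^k-V_\ell(\sigma|w^k|),\qquad\tau_\ell=\min\{\sigma_\ell,1/k\}.$$
By (F3),
$$0\le\Gamma^k=\sum_\ell f_\ell(\sigma_\ell)\le\sum_\ell\max\{1,k\sigma_\ell\}\,f_\ell(\tau_\ell).$$
The coefficients on the right are positive and sum to at most $2k$. Hence some waiting link $j$ has $f_j(\tau_j)\ge\Gamma^k/(2k)$.

Serve this link. That is, set $x_j=\tau_jw^k$, $g^{k-1}=g^k+x_j$ and $N^{k-1}=N^k\setminus\{j\}$. Since $\tau_j\le1/k$,
$$g^{k-1}+\frac{k-1}{k}\,w^k\le\bar r^k. \tag{5}$$
In particular, the next round is well defined.

The final totals satisfy $r=g^0\le\bar r^1\le\dots\le\bar r^L$, so $\mu\ge\mu^k$ for every $k$. Thus the link $j$ served in round $k$ has
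$$S_j\ge\Gamma^k/(2k). \tag{6}$$

If $x_{mj}>0$, then $q_{mj}>0$ in that round. Lowering $q_{mj}$ by a small $\varepsilon$ reduces the revenue in (4) by at most $\mu^k_m\varepsilon$. Optimality and convexity give
$$\mu_m\ge\mu^k_m\ge V_j'(|q_j|)\ge V_j(|x_j|)/|x_j|.$$
This proves (ii).

**Step 2: An exchange inequality.** Fix a round $k$ and a link $j\in N^k$. Write $g=g^k$, $w=w^k$, $V=V_j$, and let $q\le w$ be the vector of link $j$ in the solution of (4).

Let $u\ge0$ satisfy $g+u\le\bar r^{k+1}$. Define
$$O=\{m:u_m>w_m\},\qquad e=|u|-|u\wedge w|,$$
$$G=\sum_{m\in O}\big[P_m(g_m+u_m)u_m-\mu^k_mw_m\big].$$

*Claim.* Let $z\ge0$ and $t\ge\sum_{m\in O}w_m+\sum_{m\notin O}z_m$. Then there is a vector $d$, zero on $O$, with $0\le d\le(w-z)^+$ and
$$G-V(t+e)\le\mu^k\cdot d-V(t+|d|). \tag{7}$$

To prove this, note that $\sum_{m\notin O}(q_m-z_m)^+\ge(|q|-t)^+$. We can therefore choose $d$, zero on $O$, with
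$$0\le d\le(q-z)^+,\qquad |d|=\min\{e,(|q|-t)^+\}.$$

Replace $q$ in (4) by $q+(u-w)^+-d$. The totals become $u_m$ on $O$ and $w_m-d_m$ elsewhere, so the new point is feasible. The revenue changes by at least $G-\mu^k\cdot d$. With $h=e-|d|\ge0$, optimality gives
$$G-\mu^k\cdot d\le V(|q|+h)-V(|q|).$$
If $h=0$, this is (7). If $h>0$, then $t+|d|\ge|q|$. By convexity the right side is then at most $V(t+e)-V(t+|d|)$, which again gives (7).

**Step 3: Moving a deviation under one ceiling.** Let link $j$ be served in round $\kappa$, and fix $y\ge0$. Put $\rho=g^\kappa+y$. Since $Q_{mj}\ge g^\kappa_m$, the left side of (i) is at most
$$J=\sum_mP_m(\rho_m)y_m-V(|y|).$$

For $\kappa\le k\le L+1$, let $\nu^k_m=P_m(\min\{\rho_m,\bar r^k_m\})$. Set $\mu^{L+1}=0$, and define
$$E^k(u,z)=\nu^k\cdot u+\mu^k\cdot z-V(|u|+|z|).$$
Here $u$ represents what remains of the deviation, and $z$ represents sales that replace the part removed. For $\kappa\le k\le L$, let
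$$\Phi^k=\max\{E^k(u,z):\ 0\le u\le y\wedge w^k,\ \ 0\le z\le w^k\}.$$

We show that
$$E^{k+1}(u,z)\le\Phi^k \tag{8}$$
whenever $0\le u\le y$, $z\ge0$, $g^k+u\le\bar r^{k+1}$ and $g^k+z\le\bar r^{k+1}$. Again write $g=g^k$ and $w=w^k$.

First apply the Claim with $z$ in both roles and $t=|u|+|z\wedge w|$. We have $\mu^{k+1}_m\le P_m(g_m+z_m)$ and $\mu^{k+1}\le\mu^k$, so
$$\mu^{k+1}\cdot z\le\mu^k\cdot(z\wedge w)+G.$$
The vector $z'=(z\wedge w)+d$ satisfies $z'\le w$, and (7) gives
$$E^{k+1}(u,z)\le\nu^{k+1}\cdot u+\mu^k\cdot z'-V(|u|+|z'|). \tag{9}$$

Next apply the Claim to $u$ and $z'$, with $t=|u\wedge w|+|z'|$. Call the resulting quantities $G'$ and $d'$. Since $g\le g^\kappa$ and $u\le y$, we have $g+u\le\rho\wedge\bar r^{k+1}$. Hence $\nu^{k+1}_m\le P_m(g_m+u_m)$. Also $\nu^{k+1}\le\nu^k$ and $\mu^k\le\nu^k$, so
$$\nu^{k+1}\cdot u\le\nu^k\cdot(u\wedge w)+G'.$$
By (7), the right side of (9) is at most $E^k(u\wedge w,\,z'+d')$. As $z'+d'\le w$, this proves (8).

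**Step 4: Combining the rounds.** Taking $(u,z)=(y,0)$ and $k=L$ in (8) gives $J\le\Phi^L$.

For $\kappa\le k<L$, multiply a maximizer for $\Phi^{k+1}$ by $k/(k+1)$. By (5), the resulting pair meets the conditions of (8). By (F3), we obtain $\Phi^k\ge\frac{k}{k+1}\Phi^{k+1}$. These factors telescope to
$$\Phi^\kappa\ge\frac\kappa L\,J.$$

Finally, let $(u,z)$ attain $\Phi^\kappa$. By (F3),
$$\Phi^\kappa\le[\nu^\kappa\cdot u-V(|u|)]+[\mu^\kappa\cdot z-V(|z|)].$$
Here $\nu^\kappa_m\le P_m(g^\kappa_m+u_m)$ and $\mu^\kappa_m\le P_m(g^\kappa_m+z_m)$. Each bracket is therefore at most the value of a feasible point of (4) in round $\kappa$ at which only link $j$ supplies. Thus $\Phi^\kappa\le2\Gamma^\kappa$. Using (6),
$$J\le\frac{2L}{\kappa}\,\Gamma^\kappa\le4L\,S_j.$$
This proves (i). ∎

## Appendix C: Proof of Theorem 2

**Step 1: A preliminary allocation.** Put $\eta=1/(5L)$ and
$$\tilde V_j(t)=(1-\eta)\,V_j\big(t/(1-\eta)\big).$$
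Apply Lemma 1 with the costs $\tilde V_j$. Denote the rates by $\tilde x$, the totals by $r$ and the prices by $\mu$. Let $Q_{mj}=r_m-\tilde x_{mj}$, and let $\tilde S_j$ be the pay-off under $\tilde V_j$. Taking $y=0$ in part (i) shows that $\tilde S_j\ge0$.

Applying part (i) to $(1-\eta)y$, and using the monotonicity of $P_m$, gives
$$\sum_mP_m(Q_{mj}+y_m)y_m-V_j(|y|)\le\frac{4L}{1-\eta}\,\tilde S_j\qquad(y\ge0). \tag{10}$$

**Step 2: The value of undercutting.** For $u\in[0,1]^M$, define
$$F_j(u)=\sum_m\mu_mQ_{mj}u_m(1-u_m)-V_j\Big(\sum_mQ_{mj}u_m\Big).$$
Let $s_j=(s_{mj})_m$ be a maximizer. We may take $s_{mj}\le1/2$, because lowering a larger entry to $1/2$ does not reduce $F_j$. Put
$$\begin{aligned}T_j&=\sum_m\mu_mQ_{mj}s_{mj}-V_j\Big(\sum_mQ_{mj}s_{mj}\Big)\\&=F_j(s_j)+\sum_m\mu_mQ_{mj}s_{mj}^2.\end{aligned}$$

The function $F_j(u)+\sum_m\mu_mQ_{mj}(u_m-s_{mj})^2$ is concave and has the same gradient as $F_j$ at $s_j$. So $s_j$ maximizes it as well. For real $s$ and $u$,
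$$2\eta su-(u-s)^2\le(2\eta+\eta^2)s^2\le s^2.$$
These two facts give
$$F_j(u)+2\eta\sum_m\mu_mQ_{mj}s_{mj}u_m\le T_j\qquad(u\in[0,1]^M). \tag{11}$$

**Step 3: Reallocation.** Let link $j$ take over the fraction $\eta s_{mj}$ of each rival's rate to user $m$. The new rates are
$$x_{mj}=x'_{mj}+\eta s_{mj}Q_{mj},\qquad x'_{mj}=\Big(1-\eta\sum_{\ell\ne j}s_{m\ell}\Big)\tilde x_{mj}.$$
The totals $r$ and the prices $\mu$ are unchanged. We show that the bids corresponding to $x$ under (F1) form a $5L$-equilibrium.

With $\gamma=1-\eta(L-1)/2$, we have $\gamma\tilde x_j\le x'_j\le\tilde x_j$. If $\tilde x_j\neq0$, put $a=\tilde V_j(|\tilde x_j|)/|\tilde x_j|$. By (F3) and Lemma 1(ii),
$$\mu\cdot x'_j-\tilde V_j(|x'_j|)\ge\sum_m(\mu_m-a)x'_{mj}\ge\gamma\tilde S_j.$$
If $\tilde x_j=0$, the first and last expressions are both zero. By convexity,
$$V_j(|x_j|)\le\tilde V_j(|x_j'|)+\eta V_j\Big(\sum_mQ_{mj}s_{mj}\Big).$$
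The true pay-off of link $j$ at $x$ therefore satisfies
$$S_j\ge\gamma\tilde S_j+\eta T_j. \tag{12}$$

**Step 4: Bounding a deviation.** Fix $j$ and omit it from the subscripts of $Q$ and $s$. The rivals' total bid to user $m$ is
$$b_m=\frac{r_m-x_{mj}}{\mu_m}\ge\frac{(1-\eta s_m)Q_m}{\mu_m}. \tag{13}$$
Consider a deviation with totals $r'$, prices $\mu'$ and own rates $y_m=r'_m-b_m\mu'_m\ge0$. Write $y=y'+y''$, where
$$y'_m=\min\{y_m,(r'_m-Q_m)^+\}.$$

If $y'_m>0$, then $Q_m+y'_m\le r'_m$, so $\mu'_m\le P_m(Q_m+y'_m)$. By (10),
$$\mu'\cdot y'-V_j(|y'|)\le\frac{4L}{1-\eta}\,\tilde S_j.$$

If $y''_m>0$, then $y''_m\le Q_m-b_m\mu'_m$. Hence $Q_m>0$ and $u_m:=y''_m/Q_m\in(0,1]$. By (13),
$$\mu'_m\le\mu_m\,\frac{1-u_m}{1-\eta s_m}\le\mu_m(1-u_m+2\eta s_m).$$
Set $u_m=0$ where $y_m''=0$. Then (11) gives
$$\mu'\cdot y''-V_j(|y''|)\le T_j.$$

By (F3), the deviation earns at most $4L\tilde S_j/(1-\eta)+T_j$. Now $\gamma(1-\eta)\ge1-\eta L=4/5$ and $5L\eta=1$. So the deviation earns at most $5L(\gamma\tilde S_j+\eta T_j)$, which is at most $5LS_j$ by (12). ∎

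## Appendix D: Proof of Theorem 3

The lower bound is Theorem 1 with $n=1$.

For the upper bound, each link's pay-off is a sum of separate terms, one per user. It therefore suffices to treat one user. Let $c_1=\min_\ell c_\ell$. If $P(0)\le c_1$, the zero bids are an equilibrium.

Otherwise, let $r>0$ maximize $(P(r)-c_1)r$. A maximizer exists because $P(r)\to0$. Put $\mu=P(r)>c_1$. Any total rate $r'$ with price $\mu'>c_1$ satisfies
$$r'\le r\,\frac{\mu-c_1}{\mu'-c_1}.$$

Suppose link $\ell$ supplies the share $\sigma\in[0,1]$ of $r$. A deviation to a price $\mu'\le c_\ell$ earns at most zero. By (F2), a deviation to a price $\mu'>c_\ell$ earns at most $rF_{\ell,\sigma}(\mu')$, where
$$F_{\ell,\sigma}(\mu')=(\mu'-c_\ell)\left[\frac{\mu-c_1}{\mu'-c_1}-(1-\sigma)\frac{\mu'}{\mu}\right].$$
For $\mu'>c_\ell$ this is increasing in $\sigma$. It is also concave in $\mu'$, since $c_\ell\ge c_1$.

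If $c_\ell\ge\mu$, set $\sigma_\ell=0$. Then $F_{\ell,0}<0$ on $(c_\ell,\infty)$, so such a link cannot gain when its share is zero.

If $c_\ell<\mu$, consider
$$F'_{\ell,\sigma}(\mu)=\sigma-(\mu-c_\ell)\left[\frac1{\mu-c_1}+\frac{1-\sigma}{\mu}\right].$$
This is negative at $\sigma=0$ and nonnegative at $\sigma=1$. Let $\sigma_\ell\in(0,1]$ be its zero, and note that $\sigma_1=1$. By concavity, $F_{\ell,\sigma_\ell}$ attains its maximum at $\mu$, with value $(\mu-c_\ell)\sigma_\ell$.

Let $Z=\sum_\ell\sigma_\ell\in[1,L]$, and give link $\ell$ the share $\sigma_\ell/Z\le\sigma_\ell$. Any deviation of this link earns at most
$$r(\mu-c_\ell)\sigma_\ell=ZS_\ell\le LS_\ell.$$
∎

## Appendix E: Proof of Theorem 4

*Concavity of a link's revenue.* Fix a user and a total rival bid $b\ge0$. We show that $\varphi(y)=y\,\pi(y;b)$ is concave.

Fix $y_0>0$, and let $r_0=y_0+b\pi(y_0;b)$. The function $R$ is concave and nonnegative on $[0,\infty)$, so it has a supporting line $c+sr$ at $r_0$ with $c,s\ge0$. Thus
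$$P(r)\le s+c/r\qquad(r>0),$$
with equality at $r_0$.

If $c=0$, then $\varphi(y)\le sy$, with equality at $y_0$.

If $c>0$, let $h(\mu)=c/(\mu-s)-b\mu$ for $\mu>s$. This function is strictly decreasing and takes every positive value. For $y>0$, the price $\pi=\pi(y;b)$ satisfies $(\pi-s)(y+b\pi)\le c$. It follows that $\varphi(y)\le y\,h^{-1}(y)$, with equality at $y_0$.

The derivative of $y\,h^{-1}(y)$ is $\mu+h(\mu)/h'(\mu)$, evaluated at $\mu=h^{-1}(y)$. We have
$$h\le\frac c{\mu-s},\qquad h''=\frac{2c}{(\mu-s)^3},\qquad |h'|\ge\frac c{(\mu-s)^2}.$$
Therefore
$$\frac{d}{d\mu}\Big(\mu+\frac h{h'}\Big)=2-\frac{hh''}{(h')^2}\ge0.$$
Since $h^{-1}$ decreases, $y\,h^{-1}(y)$ is concave.

So on $(0,\infty)$ the function $\varphi$ is a pointwise minimum of concave functions. It is continuous at zero, and hence concave on $[0,\infty)$.

*Fixed point.* By superlinearity, there is $Y$ such that a link whose total rate exceeds $Y$ has a negative pay-off, whatever its rivals bid. For $x\in[0,Y]^{M\times L}$, put $b_{m\ell}(x)=(r_m-x_{m\ell})/P_m(r_m)$. Let $\mathcal B_\ell(x)$ be the set of maximizers over $y\in[0,Y]^M$ of
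$$\sum_my_m\,\pi_m\big(y_m;b_{m\ell}(x)\big)-V_\ell(|y|).$$
This function is continuous in $(x,y)$ and concave in $y$. So $\prod_\ell\mathcal B_\ell$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. By (F1), (F2) and the choice of $Y$, the corresponding bids are an equilibrium.

*Infinite slope at zero.* Suppose $U_m$ is continuous at zero and $U'_m(0)=\infty$. Then (1) holds whenever user $m$ receives a positive bid, and otherwise its rates and payments are zero.

Set $1/P_m(0)=0$, which keeps $b_{m\ell}(x)$ continuous. The revenue remains jointly continuous at $y=0$, because
$$0\le y\,\pi_m(y;b)\le R_m(y)\le\big(U_m(y)-U_m(0)\big)/2.$$
The bound $Y$ still exists, because a concave $R_m$ grows at most linearly. The rest of the proof is unchanged. ∎

## Appendix F: Proof of Lemma 2

Suppose equilibria exist along a sequence $A\to\infty$. Let $x$ and $y$ be the rate vectors of links 1 and 2, and let $b_m=y_m/\mu_m$ be the bids of link 2.

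Pay-offs are nonnegative, so $|x|\le P(0)/a$ and $|y|\le P(0)/A\to0$. Pass to a subsequence with $x\to x^*$. Then $\mu_m\to\mu_m^*=P(x^*_m)>0$ and $b\to0$.

By the continuity in (F2), $x^*$ maximizes $\Pi$. Let $\bar\mu=\max_m\mu^*_m$ and $T=\{m:\mu^*_m=\bar\mu\}$. By hypothesis, there is a user $k\notin T$.

*Link 2 concentrates on $T$.* A small sale is profitable for link 2, so $|y|>0$. Link 2 could sell its whole rate $|y|$ to one user in $T$. Its cost would be unchanged, and by (F2) its price would tend to $\bar\mu$. Hence
$$\liminf\ \sum_m\mu_m\frac{y_m}{|y|}\ge\bar\mu.$$
It follows that $y_i/|y|\to0$ for every $i\notin T$.

Along a further subsequence, a fixed user $m\in T$ has $y_m\ge|y|/M$. For large $A$ we then have $b_m>b_k$ and $\mu_m>\mu_k$, and therefore $r_m<r_k$.

*Link 1 exchanges the two users.* Let link 1 give user $m$ the total rate $r_k$, and user $k$ the total rate $r_m$. Its own rates become $r_k-b_m\mu_k$ and $r_m-b_k\mu_m$. Both are at least $r_m-b_m\mu_m=x_m\ge0$, so the deviation is feasible.

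Its total rate increases by
$$\Delta=(b_m-b_k)(\mu_m-\mu_k)>0.$$
Its revenue increases by $\Delta(\mu_m+\mu_k)$, and its cost by $\Delta(2a|x|+a\Delta)$.

At the equilibrium, $x_k=r_k-b_k\mu_k>x_m\ge0$. Lowering $x_k$ by a small $\varepsilon$ loses at most $\mu_k\varepsilon$ in revenue, so $2a|x|\le\mu_k$. The exchange therefore gains at least $\Delta(\mu_m-a\Delta)$.

Since $\Delta\to0$ and $\mu_m\to\bar\mu>0$, this gain is positive for large $A$. This contradicts equilibrium. ∎

## Appendix G: Proof of Theorem 5

Let $\hat R$ be the least concave majorant of $R$ on $[0,\infty)$. Since $R(r)\le P(0)r$, it is finite and $\hat R(0)=0$. As $R$ is not concave, there is $r_0>0$ with $\hat R(r_0)>R(r_0)$.

Let $s$ be the slope of a supporting line of $\hat R$ at $r_0$. Then $s>0$, because $R(r)\to\infty$. Put $a_0=s/(2r_0)$. The function $\hat R(r)-a_0r^2$ has $r_0$ as its unique maximizer. The maximum of $R(r)-a_0r^2$ is attained, and so
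$$v_0:=\max_{r\ge0}\big(R(r)-a_0r^2\big)<\hat R(r_0)-a_0r_0^2.$$

The value $\hat R(r_0)$ is the supremum of $\sum_i\lambda_iR(z_i)$ over finite convex combinations with $\sum_i\lambda_iz_i=r_0$. Hence some such combination satisfies
$$\sum_i\lambda_iR(z_i)-a_0\Big(\sum_i\lambda_iz_i\Big)^2>v_0.$$
This strict inequality survives a small change of the weights to rationals that sum to one. Let $M$ be their common denominator, and put $a=a_0/M$. Giving the rate $z_i$ to $M\lambda_i$ users shows that $\max\Pi>Mv_0$.

Now suppose a vector $x$ gives all users the same price, and let $\bar x=|x|/M$. By monotonicity, $P(\bar x)$ equals that price. Thus
$$\Pi(x)=M\big(R(\bar x)-a_0\bar x^2\big)\le Mv_0.$$
No maximizer of $\Pi$ has equal prices, and Lemma 2 completes the proof. ∎
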